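# Sparse Vector without a Cutoff: The Optimal Privacy Cost of Above-Threshold Answers and Their Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Vector Technique reports which queries in a stream exceed a threshold, and it pays for each query it reports. Ding et al. showed that queries far above the threshold can be reported at a discount. We determine how large the discount can be under pure differential privacy. Suppose $k=m^{o(1)}$ out of $m$ queries exceed the threshold, with gaps $g_1\le\dots\le g_k$ and $g_1\to\infty$. The least privacy budget that suffices to answer all of them correctly is $(2+o(1))\ln m\cdot\max_j j/g_j$, or half of this for monotonic queries. We attain it with an online algorithm that knows neither $k$ nor the gaps. Adaptive Sparse Vector, with any number of branches, pays $\sum_j 1/g_j$ in place of the maximum, which can be $\ln k$ times more. We also show that gap estimates at its noise level force every algorithm to pay the sum, up to a constant factor. Such estimates are therefore not free at the optimum.

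**Keywords:** Differential Privacy · Sparse Vector · Noisy Max · Lower Bounds

## 1 Introduction

An organization that uses differential privacy [1] has a fixed privacy budget, and the number of questions it can answer depends on how economically its basic mechanisms spend that budget. Savings in one of these mechanisms carry over to the algorithms built on it.

One such mechanism is the Sparse Vector Technique (SVT) [2, 3, 4]. It receives queries one at a time, answers $\top$ for those that appear to exceed a threshold $T$, and answers $\bot$ for the others. Every $\top$ has the same cost, so SVT stops after a preset number of them, called the cutoff.

Ding et al. [5] observed that a query far above $T$ could have been recognized through more noise. Their Adaptive SVT first tries a cheap, noisy test and then a more expensive one. It also releases, at no extra charge, an estimate of the query's *gap* above $T$. They note that more branches can be added. This raises a question: **given the gaps in a stream, how much budget is really needed to report its above-threshold queries?**

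A gap of $g$ can be detected among $m$ queries for about $2\ln m/g$. One might therefore expect sorted gaps $g_1\le\dots\le g_k$ to cost $2S\ln m$. We show that they cost $2W\ln m$, where

$$S=\sum_{j=1}^k\frac1{g_j},\qquad W=\max_{1\le j\le k}\frac{j}{g_j}.$$

For example, let the gaps be $g,2g,3g,\dots$, arriving in any order. The individual charges form a harmonic series, so Adaptive SVT eventually exhausts any fixed budget. Our algorithm reports all of these queries for asymptotically the price of the smallest one alone.

Our contributions are the following.

- We replace the cutoff of SVT by a data-dependent stopping rule. For the price of $K+O(\sqrt{K\log K})$ ordinary answers, the resulting algorithm reports $K$ queries at roughly the usual detection level, $K$ more at twice that level, $K$ more at three times that level, and so on. It keeps the usual accuracy guarantee on every stream.
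- We give a hybrid of SVT and Noisy Max that has no cutoff parameter. It answers a stream correctly whenever $\epsilon\ge(2+o(1))W\ln m$.
- We prove a matching lower bound for every list of $m^{o(1)}$ large gaps. It holds even for offline algorithms that know the list. We also prove that Adaptive SVT needs $(2-o(1))S\ln m$, however its branches are tuned.
- We locate the accuracy at which gap estimates stop being free. The critical relative error is $S/(W\ln m)$.

Sections 2 and 3 cover related work and notation, and Section 4 gives a proof template. The two algorithms appear in Sections 5 and 6. Section 7 proves the lower bounds, Section 8 treats gap estimates, and Section 9 concludes.

## 2 Related Works

SVT originates with Dwork et al. [2] and was refined by Hardt and Rothblum [3] and Lyu et al. [4]. Wang et al. [6] found that it can release gaps. We take one-sided noise, and the idea of discounting large queries, from Ding et al. [5]. Ex-post privacy [7] also lets the charge depend on the output. In that framework, Ghazi et al. [8] analyze an above-threshold test with a separate budget for each query. When several answers are produced, these charges are added [9].

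Under approximate differential privacy, queries far from the threshold on either side can be essentially free. This was shown by Bun et al. [10] and generalized by Cohen and Lyu [11]. Theorem 5 rules it out under pure privacy. Kaplan et al. [12] save budget by tracking which records contribute to each query, whereas we use only the query values.

When all queries are known in advance, a cost of order $W\ln m$ can be obtained from the Exponential Mechanism [13], in the spirit of [14, 15]. One gives a set $A$ the prior weight $m^{-2|A|}$ and the utility $-\max_{i\notin A}(q_i-T)_+$. We claim no novelty for that case. Its normalizing constant depends on future queries, so it does not give an online algorithm.

Our stopping rules examine how a transcript would fare on databases at every distance, an idea that comes from smooth sensitivity [16]. Stopping on realized privacy loss has been studied for approximate privacy in [17]. Our condition on the gaps has the form of a classical feasibility test for scheduling with deadlines [18]. Theorems 5 and 8 use versions of the packing and volume arguments of Hardt and Talwar [19].

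## 3 Background and Notation

We write $z_+=\max(z,0)$. The distribution $\mathrm{Exp}(s)$ is exponential with mean $s$, and $\mathrm{Lap}(s)$ is Laplace with scale $s$.

### 3.1 Formal Privacy

An analyst asks at most $m$ queries, possibly adaptively. Each has sensitivity 1, meaning $|q_i(D)-q_i(D')|\le1$ for adjacent databases $D\sim D'$. An algorithm is *$\epsilon$-differentially private* if, for every analyst and all $D\sim D'$, each set of transcripts is at most $e^\epsilon$ times as likely on $D$ as on $D'$. We may fix the analyst's randomness, so that a transcript determines the queries.

The queries are *monotonic* if, for each pair $D\sim D'$, they all move in the same direction. Counting queries are an example. We put $\kappa=1$ for monotonic queries and $\kappa=2$ otherwise.

### 3.2 Gap Profiles

A query is *positive* if $q_i(D)>T$, and its gap is then $q_i(D)-T$. The *profile* of a stream is the sorted list $g_1\le\dots\le g_k$ of these gaps. A run is *correct* if it answers the whole stream, with $\top$ exactly on the positive queries. For an adaptive analyst, the profile refers to the stream asked during a correct run.

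Since $j/g_j\le\sum_{l\le j}1/g_l$ and $1/g_j\le W/j$, we have

$$W\le S\le H_kW,\qquad H_k=1+\tfrac12+\dots+\tfrac1k .$$

The right inequality is an equality when $g_j=jg_1$.

## 4 Aligning the Threshold

Both algorithms draw threshold noise $\rho\sim\mathrm{Exp}(1/\epsilon_0)$. They access the data only through

$$y_i=(q_i(D)-T-\rho)_+/b,\tag{1}$$

where $b>0$ is a noise scale. Let $P_\omega(y)$ be the probability of transcript $\omega$ given $y$. We align $\rho$ as in [4, 5] and compare the remaining probabilities directly.

**Lemma 1.** *Suppose $P_\omega(y')\ge e^{-\Lambda\zeta}P_\omega(y)$ for all $\omega$, all $\zeta>0$, and all nonnegative vectors satisfying $y_i-\zeta\le y_i'\le y_i$. Then the algorithm is $(\epsilon_0+\kappa\Lambda/b)$-differentially private.*

*Proof.* Pair $\rho$ on $D$ with $\rho+1$ on $D'$. Each $q_i-T-\rho$ then decreases by an amount in $[0,2]$. For monotonic queries with $q(D')\ge q(D)$, the amount is in $[0,1]$. If instead $q(D')\le q(D)$, leave $\rho$ unchanged, and the amount is again in $[0,1]$.

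In each case the hypothesis applies with $\zeta=\kappa/b$. The density of $\rho$ falls by a factor of at most $e^{\epsilon_0}$. Integrating over $\rho$ proves the claim. ∎

SVT with exponential noise of scale $b$ and cutoff $K$ has $\Lambda=K$. Thus $\Lambda$ measures cost in units of ordinary answers.

## 5 Improving Sparse Vector

In this section we keep the usual test for each query, apart from the clipping in (1), and change the rule for stopping.

### 5.1 Sparse Vector with Continuation

Fix an integer $K\ge1$ and a failure probability $\beta\in(0,1)$. Set

$$L=\ln\frac{3m}\beta,\qquad p=\frac{\beta}{3(K+1)^2},\qquad u=\ln\frac1p,\qquad \tau=\sqrt{\frac{K+2}{u}} .$$

Let $c(x)=\min\{L+1,(L-x)_+\}$. For $x,t\ge0$, define

$$\ell(x,t)=c(x-t)-c(x)=\min\{t,\;x+1,\;L+t-x,\;L+1\}_+ .\tag{2}$$

Both expressions equal the length of $[x-t,x]\cap[-1,L]$. For a list $d$ of nonnegative numbers, let

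$$Z(d)=1-p+p\,\mathbb E\exp\Big(\frac1\tau\sum_l\ell(d_l,t)\Big),\qquad t\sim\mathrm{Exp}\Big(\frac{\tau}{K+1}\Big).$$

**Algorithm 1: Sparse Vector with Continuation** (parameters $K,b,\epsilon_0,m,\beta$)

1. Draw $\rho\sim\mathrm{Exp}(1/\epsilon_0)$ and $U\sim\mathrm{Exp}(1)$. Let $d$ be empty.
2. For each query, compute $y_i$ by (1) and draw $\eta_i\sim\mathrm{Exp}(1)$.
   - If $y_i+\eta_i<L$, output $\bot$.
   - Otherwise output $\top$ and append $y_i$ to $d$. If now $\tau\ln Z(d)>U$, announce a stop.

A query with value $x$ is reported with probability $e^{-c(x)}$. If every reported value were lower by $t$, the log-probability of reporting them all would drop by at most $\sum_l\ell(d_l,t)$. The usual analysis bounds each term by $t$ and so allows only $K$ terms.

However, a term is zero until its query enters the noisy range, and it is constant after the query leaves that range. Values that are spread out pass through the range at different $t$, like jobs sharing $K$ machines. The sum can then stay below $Kt$ with any number of terms. The statistic $Z$ tests this condition smoothly enough that the stop itself can be released.

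### 5.2 Alignment Cost and Privacy

Write $C(t)=\sum_lc(d_l-t)$ and

$$V(d)=e^{C(0)/\tau}Z(d)=(1-p)e^{C(0)/\tau}+pB(d),\qquad B(d)=\mathbb E\,e^{C(t)/\tau}.$$

The next bound does not depend on the length of $d$.

**Lemma 2.** *Let $K'=K+1+\tau u$. If $d'\ge0$ and $d_l-\zeta\le d'_l\le d_l$ for all $l$, then $V(d')\le e^{K'\zeta/\tau}V(d)$.*

*Proof.* The function $V$ is nonincreasing in each coordinate. It therefore suffices to bound its growth along $d(\theta)=(d-\theta)_+$ for $0\le\theta\le\zeta$. All functions involved are Lipschitz in $\theta$, so we may differentiate almost everywhere.

For any $F\ge0$ and $\delta\ge0$, we have $\mathbb EF(t+\delta)\le e^{(K+1)\delta/\tau}\,\mathbb EF(t)$. Since $d(\theta+\delta)\ge d(\theta)-\delta$, this gives $dB/d\theta\le(K+1)B/\tau$.

Next, $dC(0)/d\theta=n$, where $n$ counts the entries of $d(\theta)$ in $(0,L)$. Put $z=(n-K-1)/\tau$. Then

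$$\frac{d\ln V}{d\theta}\le\frac{K+1}\tau+z\,\frac{(1-p)e^{C(0)/\tau}}{V}.$$

We show that the last term is at most $u$, which is clear if $z\le0$.

By (2), each of the $n$ entries has $\ell\ge1$ when $t\ge1$. Hence

$$B\ge \Pr[t\ge1]\,e^{(C(0)+n)/\tau}=e^{C(0)/\tau}e^z.$$

For $z>0$ the last term is thus at most $z/(1+pe^z)$. Since $u\ge1$, we have $z\le u-1+e^{z-u}\le u(1+pe^z)$, as required. ∎

**Theorem 1.** *Algorithm 1 is $(\epsilon_0+\kappa\Lambda/b)$-differentially private, where*

$$\Lambda=\big(\sqrt{K+2}+\sqrt u\big)^2+1 .$$

*Proof.* Take $\omega,y,y',\zeta$ as in Lemma 1. Each $\bot$ contributes a factor $1-e^{-c(y_i)}$ to $P_\omega$. These factors cannot decrease when $y$ is replaced by $y'$.

The value of $Z$ starts at 1 and grows as entries are appended. So if $\omega$ has no stop, the remaining factor is $e^{-C(0)}Z(d)^{-\tau}=V(d)^{-\tau}$. By Lemma 2, its logarithm falls by at most $K'\zeta$.

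Now suppose $\omega$ ends with a stop. Let $x$ be the last reported value and $d$ the list of earlier ones. The remaining factor is

$$V(d)^{-\tau}\,e^{-c(x)}\,\big(1-(1+v)^{-\tau}\big),\tag{3}$$

where

$$v=\frac{Z(d,x)}{Z(d)}-1=\frac{p\,\mathbb E\big[e^{C(t)/\tau}(e^{\ell(x,t)/\tau}-1)\big]}{V(d)}.$$

The logarithms of the first two factors in (3) fall by at most $K'\zeta$ and $\zeta$.

To bound the change in $v$, first note that $C(t)$ cannot decrease. By (2), either $\ell(x',t)\ge\ell(x,t)$, or else

$$\ell(x',t)=x'+1\ge1\quad\text{and}\quad\ell(x,t)\le\ell(x',t)+\zeta.$$

For $s\ge1$, the derivative of $\ln(e^{s/\tau}-1)$ is at most $1/\tau+1/s\le1/\tau+1$. Applying Lemma 2 to the denominator, we obtain

$$v'\ge v\exp\!\big(-\zeta(K'/\tau+1/\tau+1)\big).$$

The function $1-(1+v)^{-\tau}$ is increasing, concave and zero at $v=0$. It therefore shrinks by no more than this same factor.

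Altogether, Lemma 1 applies with $\Lambda=(K'+1)(1+1/\tau)+1$. Substituting $K'$ and $\tau$ gives the stated value. ∎

### 5.3 Number of Queries Answered

Let $\rho_0=\ln(3/\beta)/\epsilon_0$ and $\alpha=b(L+1)$.

**Theorem 2.** *On any stream of at most $m$ queries, the following hold together with probability at least $1-\beta$.*

1. *Every query answered $\top$ is positive, and every query answered $\bot$ is below $T+\rho_0+\alpha$.*
2. *The algorithm does not stop as long as, after some $r\le K$ reported queries are set aside, the $j$th smallest gap among the other reported queries is at least $\rho_0+\lceil j/(K-r)\rceil\alpha$ for every $j$. For $r=K$, this means that no others remain.*

*Proof.* Consider three events: some nonpositive query is reported; $\rho>\rho_0$; and $U<\tau\ln(1+pK)$. Their probabilities are at most $me^{-L}$, $e^{-\epsilon_0\rho_0}$ and $\tau pK$. Each is at most $\beta/3$, using $\tau\le K+1$ for the last. Assume none occurs. Since $y_i\ge L$ forces a $\top$, part 1 follows.

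For part 2, each query set aside has $\ell\le t$. The others form batches $n=1,2,\dots$ of size at most $K-r$, and values in batch $n$ are at least $n(L+1)$. By (2), such a value has

$$\ell\le\min\{L+1,\;(t-(n-1)(L+1))_+\}.$$

These bounds sum to $t$ over $n\ge1$. Hence $\sum_l\ell(d_l,t)\le Kt$ for all $t$. Because $\mathbb Ee^{Kt/\tau}=K+1$, we get $Z\le1+pK$, and there is no stop. ∎

For example, $K=1000$ and $\beta=0.05$ give $\Lambda<1290$. This one price covers 1000 queries at each of the levels $\rho_0+\alpha,\ \rho_0+2\alpha,\dots$. Charging $1/n$ of an ordinary answer for each query in batch $n$ would cost about 2929 for the first ten batches.

## 6 An SVT/Noisy Max Hybrid without a Cutoff

Algorithm 1 needs a value of $K$, and its overhead is small only when $K$ is large. We now remove both restrictions. Like Noisy Max with Gap [5], the new algorithm measures a query against the best query that was not selected.

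### 6.1 The Algorithm

Given $\epsilon$, $m$, $\beta$ and a tuning parameter $J\ge1$, we reset the constants to

$$\lambda=\ln\frac{4m}\beta,\quad L=\lambda+\ln\lambda,\quad\tau=J^2,\quad\epsilon_0=\frac\epsilon{J+8},\quad b=\frac{\kappa(1+8/J)}\epsilon .$$

Let $N_d(t)$ count the entries of the list $d$ that are at most $t$. Define

$$Y_x(d)=\frac1\tau\int_x^\infty e^{(LN_d(t)-t)/\tau}\,dt,\qquad Y(d)=Y_0(d).$$

In terms of the sorted entries $d_{(1)}\le d_{(2)}\le\cdots$,

$$Y(d)=1+\sum_j\big(e^{jL/\tau}-e^{(j-1)L/\tau}\big)e^{-d_{(j)}/\tau}.\tag{4}$$

Appending $x$ to $d$ gives

$$Y(d,x)=(1+v)Y(d),\qquad v=v(d,x)=(e^{L/\tau}-1)\frac{Y_x(d)}{Y(d)}>0.$$

**Algorithm 2: Cutoff-Free Sparse Vector** (parameters $\epsilon,m,\beta,J$)

1. Draw $\rho\sim\mathrm{Exp}(1/\epsilon_0)$. Let $d$ be empty and $a=0$.
2. For each of at most $m$ queries, compute $y_i$ by (1) and let $x_i=(y_i-a)_+$.
   - With probability $(Y(d)/Y(d,x_i))^\tau$, output $\top$ and append $x_i$ to $d$.
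   - Otherwise, with probability $h(y_i)=e^{-(L-y_i/J)_+}$, announce a stop.
   - Otherwise output $\bot$ and set $a\leftarrow\max(a,y_i)$.

The probabilities of the $\top$ answers telescope, so together they cost as much as one ordinary answer. The difficulty lies with the $\bot$ answers. Their probabilities now depend on earlier private values, and aligning the threshold no longer makes them free.

The variable $a$ controls this. A $\bot$ is costly only if it raises $a$ substantially, and the stopping branch limits how far $a$ can rise in total.

### 6.2 Alignment Cost and Privacy

**Lemma 3.** *If $x,x'\ge0$, $|x-x'|\le\zeta$ and $\|d-d'\|_\infty\le\zeta$, then*

$$|\ln Y_x(d)-\ln Y_{x'}(d')|\le\zeta/\tau.$$

*Consequently $\ln v$ changes by at most $2\zeta/\tau$. Moreover, $\tau\ln(1+v(d,x))\ge(L-x)_+$.*

*Proof.* We have $N_{d'}(t+\zeta)\ge N_d(t)$. Therefore

$$Y_{x'}(d')\ge Y_{x+\zeta}(d')\ge e^{-\zeta/\tau}Y_x(d).$$

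Symmetry gives the first claim. Applying it to the numerator and denominator of $v$ gives the second.

The first claim also gives $Y_x(d)\ge e^{-x/\tau}Y(d)$. Hence $1+v\ge1-e^{-x/\tau}+e^{(L-x)/\tau}\ge e^{(L-x)/\tau}$. Together with $v>0$, this proves the last claim. ∎

**Theorem 3.** *Algorithm 2 is $\epsilon$-differentially private.*

*Proof.* Take $\omega,y,y',\zeta$ as in Lemma 1, and assume $P_\omega(y)>0$. Let $v_i$ be the value of $v$ at step $i$, and let $r_i=1-(1+v_i)^{-\tau}$. With $d$ the final list,

$$P_\omega(y)=Y(d)^{-\tau}\prod_{\omega_i=\bot}(1-h(y_i))\prod_{\omega_i=\mathrm{stop}}h(y_i)\prod_{\omega_i\ne\top}r_i.\tag{5}$$

Keep $\omega$ fixed and move along $y(\theta)=y+\theta(y'-y)$ for $0\le\theta\le1$. Each $y_i$ decreases at a rate in $[0,\zeta]$, and so does each running maximum $a$. Thus every $x_i$ is $\zeta$-Lipschitz in $\theta$.

*The first three factors.* By Lemma 3, the logarithm of $Y(d)^{-\tau}$ falls by at most $\zeta$. The factors $1-h(y_i)$ cannot decrease. There is at most one stop, and its $\ln h(y_i)$ falls by at most $\zeta/J$.

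*The last factor.* Let $\phi(s)=s/(e^s-1)$. This function is convex and decreasing, with $\phi(0)=1$. Put $s_i=\tau\ln(1+v_i)$. Using $v/(1+v)\le\ln(1+v)$, then Lemma 3, then convexity,

$$0\le\frac{d\ln r_i}{d\ln v_i}=\frac{\tau v_i/(1+v_i)}{e^{s_i}-1}\le\phi(s_i)\le\phi((L-x_i)_+)\le\min\Big\{1,\ \phi(L)+\frac{x_i}L\Big\}.\tag{6}$$

Each $\bot$ raises $a$ by exactly $x_i$, so $\sum_{\omega_i=\bot}x_i$ is the final value of $a$. Since $P_\omega(y)>0$, every $\bot$ has $y_i<JL$. This stays true along the path. Hence, for every $\theta$,

$$\sum_{\omega_i=\bot}x_i/L\le J.$$

Also $m\phi(L)\le 2m\lambda/(4m\lambda-1)\le1$. Allowing 1 for a stop, the derivatives in (6) sum to at most $J+2$.

By Lemma 3, each $\ln v_i$ is $(2\zeta/\tau)$-Lipschitz in $\theta$. So the logarithm of the last product in (5) changes by at most $2(J+2)\zeta/\tau$.

*Total.* Lemma 1 applies with

$$\Lambda=1+\frac1J+\frac{2(J+2)}{J^2}\le1+\frac7J.$$

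The privacy cost is at most $\frac{\epsilon}{J+8}+\frac{(J+7)\epsilon}{J+8}=\epsilon$. ∎

### 6.3 Accuracy

**Theorem 4.** *Algorithm 2 is correct with probability at least $1-\beta$ on every stream whose profile satisfies*

$$\epsilon\ge\kappa W\Big(1+\frac8J\Big)\Big(L+2J^2\ln\frac{4J^2}\beta\Big).\tag{7}$$

*There is no restriction on the number or order of the positive queries.*

*Proof.* Put $u=\ln(4\tau/\beta)$. Condition (7) says that $g_j\ge jb(L+2\tau u)$ for all $j$. With probability $1-\beta/4$, we have $\rho\le\ln(4/\beta)/\epsilon_0\le b\tau u$. Fix such a $\rho$ and evaluate (5) on the correct transcript.

Every nonpositive query has $y_i=x_i=0$, so $a$ stays 0. Each such query contributes $(1-e^{-L})^2$. The product of these contributions is at least $1-2me^{-L}\ge1-\beta/2$.

The final list satisfies $d_{(j)}\ge j(L+\tau u)$. By (4),

$$Y(d)\le\sum_{j\ge0}e^{-ju}=(1-e^{-u})^{-1}.$$

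Thus $Y(d)^{-\tau}\ge1-\tau e^{-u}=1-\beta/4$. The three losses add up to at most $\beta$. ∎

**Choice of $J$.** For fixed $\beta$, taking $J=(\ln m)^{1/4}$ makes the right side of (7) equal to $(1+o(1))\kappa W\ln m$, uniformly over profiles. For all $m$ and $\beta$, taking $J=1$ makes it at most $36\kappa W\ln(4m/\beta)$.

## 7 Lower Bounds

An algorithm for arbitrary sensitivity-1 queries must handle the following instance. The database is a vector $x\in\mathbb R^m$, the queries are $q_i=T+x_i$, and $x\sim x'$ when $\|x-x'\|_\infty\le1$. For monotonic queries, adjacency also requires $x\le x'$ or $x\ge x'$. Our lower bounds use this instance.

### 7.1 Arbitrary Algorithms

**Theorem 5.** *Let $m\ge2k$. Suppose an $\epsilon$-differentially private algorithm, possibly offline, is correct with probability at least $1/2$ on every stream of length $m$ with profile $g$. Then*

$$\epsilon\ \ge\ \max_j\frac{j\ln(m/k)-\ln2}{\lceil g_j/\kappa\rceil}\ \ge\ \frac{\kappa W\ln(m/2k)}{1+\kappa/g_1}.$$

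*Proof.* Fix $j$. Let $x^0$ have $g_{j+1},\dots,g_k$ in its last $k-j$ coordinates. Set its other coordinates to $g_j/2$ if $\kappa=2$, and to $0$ if $\kappa=1$.

For each $j$-subset $A$ of these other coordinates, form $x^A$ by placing $g_1,\dots,g_j$ on $A$ and $0$ on the rest of them. Each $x^A$ has profile $g$ and is within $\lceil g_j/\kappa\rceil$ adjacent steps of $x^0$.

The correct transcripts for different $A$ are distinct. On $x^0$, each has probability at least $\frac12e^{-\epsilon\lceil g_j/\kappa\rceil}$. There are $\binom{m-k+j}j\ge(m/k)^j$ of them, which proves the first inequality. The second follows from $\lceil g_j/\kappa\rceil\le(g_j/\kappa)(1+\kappa/g_1)$. ∎

For $\kappa=1$ and integer gaps, each step can be realized by adding one record in $\{0,1\}^m$. The bound therefore also holds for counting queries.

### 7.2 Adaptive Sparse Vector

We allow the algorithm of [5] any threshold noise and any finite list of branches. Branch $r$ adds fresh Laplace or exponential noise of scale $\kappa/\epsilon_r$ to the query. It passes if the result exceeds the noisy threshold by at least a fixed offset. The first branch to pass outputs $\top$ and is charged $\epsilon_r$. The charges may total at most $\epsilon$.

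**Theorem 6.** *Let $m>9k$ and $A=\ln\frac{m-k}{8k}$. Consider a stream with profile $g$ whose other $m-k$ queries equal $T$. With probability at least $3/4$, either the run is not correct, or for every $j$ the query with gap $g_j$ is charged more than $\kappa A/g_j$. Hence correctness with probability $1/2$ requires $\epsilon\ge\kappa AS$.*

*Proof.* Condition on the threshold noise. Let $p_r$ be the probability that branch $r$ passes on a query equal to $T$.

If $\sum_rp_r>2/(m-k)$, the run is correct with probability at most $\prod_r(1-p_r)^{m-k}\le e^{-2}<1/4$.

Suppose instead that $\sum_rp_r\le2/(m-k)$. For either noise distribution, branch $r$ passes on gap $g_j$ with probability at most $e^{\epsilon_rg_j/\kappa}p_r$. So the probability that some branch with $\epsilon_r\le\kappa A/g_j$ passes on this query is at most $2e^A/(m-k)=1/(4k)$. A union bound over $j$ completes the proof. ∎

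### 7.3 The Optimal Cost

Let $\epsilon^*(g,m)$ be the infimum of the budgets with which some algorithm is correct, with probability at least $1-\beta$, on every stream of length $m$ with profile $g$. The algorithm may know $g$ and may see all queries in advance.

**Theorem 7.** *Fix $0<\beta\le1/2$. Let $m\to\infty$ with $\ln k=o(\ln m)$. Suppose that $g_1\to\infty$, or that all gaps are multiples of $\kappa$. Then*

$$\epsilon^*(g,m)=(1+o(1))\,\kappa\ln m\cdot\max_j\frac j{g_j}.$$

*Algorithm 2 attains this cost online, without knowing $g$ or $k$. Adaptive SVT needs at least $(1-o(1))\,\kappa\ln m\cdot\sum_j1/g_j$.*

*Proof.* The upper bound follows from Theorems 3 and 4 with $J=(\ln m)^{1/4}$. The lower bounds are Theorems 5 and 6. When the gaps are multiples of $\kappa$, use the first inequality of Theorem 5. ∎

## 8 The Cost of Gap Information

Our algorithms do not release gap estimates. By Theorem 6, the gaps released by a successful Adaptive SVT typically carry query noise of scale at most about $g_j/\ln m$. We show that estimates at this scale force every algorithm to pay the sum.

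### 8.1 Fine Gap Estimates Are Not Free

**Theorem 8.** *Let $1\le w_j\le g_j/8$. Consider streams whose first $k$ queries have gaps $x_j\in I_j=[g_j,2g_j]$ and whose other queries equal $T$. Suppose an $\epsilon$-differentially private algorithm outputs, for each $j$, an interval of length $w_j$. If on every such stream the $j$th interval contains $x_j$ with probability at least $1/2$, then*

$$\epsilon\ge\frac\kappa8\sum_j\frac1{w_j}.$$

*Proof.* By post-processing, we may assume that the $j$th interval lies in $I_j$. After lengthening the intervals by an arbitrarily small amount, we may also assume that there are finitely many outputs. The estimates below are continuous in the lengths, so we ignore this change.

For each output $\omega$ we define a map $\psi_\omega$ of the box $\prod_jI_j$ onto itself. In coordinate $j$ it is the increasing piecewise linear bijection of $I_j$ with slope $1+1/w_j$ on the reported interval and slope $1-1/(g_j-w_j)$ elsewhere.

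The interval gains length 1 and its complement loses length 1. So no coordinate moves by more than 1, and $\psi_\omega(x)$ is within $2/\kappa$ adjacent steps of $x$.

Let $\mathcal J_\omega$ be the Jacobian determinant of $\psi_\omega$. Draw $x$ uniformly from the box, and draw $\omega$ from the algorithm. Privacy and a change of variables give

$$\mathbb E\,\mathcal J_\omega(x)\le e^{2\epsilon/\kappa}\sum_\omega\mathbb E_x\big[\Pr(\omega\mid\psi_\omega(x))\,\mathcal J_\omega(x)\big]=e^{2\epsilon/\kappa}.$$

By Jensen's inequality, the accuracy assumption and $g_j-w_j\ge7w_j$,

$$\frac{2\epsilon}\kappa\ge\mathbb E\ln\mathcal J_\omega(x)\ge\frac12\sum_j\Big[\ln\Big(1+\frac1{w_j}\Big)+\ln\Big(1-\frac1{7w_j}\Big)\Big].$$

For $w_j\ge1$, the bracket is at least $(\ln2-1/6)/w_j\ge1/(2w_j)$. ∎

Every stream in Theorem 8 has sorted gaps at least $g$. Algorithm 2 therefore identifies its positive queries for $(1+o(1))\kappa W\ln m$. Adding intervals of length $\Theta(g_j/\ln m)\ge1$ raises the cost to $\Omega(S\ln m)$. For $g_j=jg_1$, this is larger by a factor of order $\ln k$.

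### 8.2 Coarse Gap Estimates Remain Free

The standard doubling method (see [7]) gives a matching upper bound. Suppose the gaps lie in a public range $[1,G]$, and let $R=\lceil\log_2G\rceil+2$.

After a query with gap $x$ is reported, try the scales $z=G,G/2,\dots,G/2^{R-1}$ in turn. At each scale, release $x+\mathrm{Lap}(\gamma z)$. Once a released value is at least $z$, release one fresh copy at that scale as the estimate. Skip any measurement that would take the total measurement cost above a fixed cap $\epsilon'$.

**Lemma 4.** *These measurements add at most $\epsilon'$ to the privacy cost. Suppose the run is correct, $\epsilon'\ge9S/\gamma$, and $\gamma\le1/(2\ln(kR/\beta))$. Then with probability at least $1-\beta$, every gap $x$ is estimated with Laplace noise of scale at most $2\gamma x$.*

*Proof.* For a fixed transcript, the measurements contribute a product of Laplace densities that does not involve $\rho$. The cap ensures that this product changes by a factor of at most $e^{\epsilon'}$ between adjacent databases.

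With probability at least $1-kRe^{-1/(2\gamma)}\ge1-\beta$, every noise value in the searches has magnitude at most $z/2$. Each search then ends at a scale with $x/3<z\le2x$. Including the fresh copy, it costs at most $3/(\gamma z)\le9/(\gamma x)$. So no measurement is skipped. ∎

Together, these results identify

$$\gamma^*=\frac{S}{W\ln m}$$

as the critical relative error for streams with gaps at least $g$. In the setting of Theorem 7, assume also that $\ln k=o(\sqrt{\ln m})$ and $2g_k\le G\le m^{O(1)}$. Then $\gamma^*\ln(kR/\beta)\to0$, and we have two cases.

- If $\gamma/\gamma^*\to\infty$, estimates with relative error $O(\gamma)$ cost only $o(\epsilon^*)$. This follows from Lemma 4, after reducing $\gamma$ to meet its hypothesis if necessary.
- If $\gamma/\gamma^*\to0$ and $\gamma g_1\ge1$, estimates with relative error $\gamma$ multiply the cost by an unbounded factor. This follows from Theorem 8 with $w_j=4\gamma g_j$.

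## 9 Conclusions and Future Work

We determined the leading-order privacy cost of reporting above-threshold queries as a function of their gaps. It is governed by $\max_j j/g_j$, and one online algorithm attains it for all profiles covered by Theorem 7. Charging for each answer separately, as Adaptive SVT does, can lose a factor of $\ln k$. So can insisting on gap estimates as fine as those it releases.

When $k$ is a fixed power of $m$, our bounds differ by the constant factor $\ln m/\ln(m/k)$, and the exact constant remains open. The lower-order terms in Algorithm 2 decay slowly, so Algorithm 1 is the more promising choice at realistic sizes. Our analysis assumes exact real arithmetic. A finite-precision implementation and an empirical evaluation are left for future work.
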